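\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\sd}{\mathcal{S}^{d-1}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Prob}{\mathsf{Pr}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ind}{\operatorname{ind}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\tH}{\widetilde{\mathbf{H}}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cU}{\mathcal{U}}
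\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}

\title{On the Two Critical Widths of\\ Overfitted Two-Layer Neural Tangent Kernel Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the min $\ell_2$-norm solution of the neural tangent kernel (NTK) model of a bias-free two-layer ReLU network, with $n$ samples, $p\ge n/(2d)$ neurons, and uniform inputs on the sphere in a fixed dimension $d\ge6$. We locate all widths at which label noise makes the test error diverge as $n\to\infty$. There are exactly two. One is $p=n/d$, where the number of parameters reaches $n$. The other is $p=n/(d-1)$, strictly inside the overparameterized regime. Whenever $p/n$ stays away from these two values, the test error caused by noise of variance $\sigma^2$ is $\Theta(\sigma^2)$. Immediately after the second peak, the noiseless mean squared error for learnable functions is already $n^{-1+o(1)}$. The proof bounds the small singular values of the NTK feature matrix up to the sharp thresholds, without a Gaussian model for the features and without letting $d$ grow.
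\end{abstract}

\section{Introduction}

The ``double descent'' picture \citep{belkin} says that the test error peaks when a model has just enough parameters to fit its training data, and falls afterwards. It has been proved for linear models with simple features and for random features in high dimension \citep{hastie,mei,hu}. For neural networks, a natural test case is the NTK model \citep{jacot}, which linearizes the network around its initial weights.

Ju, Lin and Shroff \citep{ju} asked how the test error of this model depends on the width $p$, for a two-layer ReLU network whose input dimension $d$ is given. The model is overparameterized once $p\ge n/d$. Their upper bound decreases with $p$, but it starts only beyond $p=n^{2(d-1)}$, and its noise term grows polynomially with $n$. Their simulations showed no such growth, and they left the effect of noise as an open problem. In particular, their theory does not reach the widths $p\asymp n$, where any peak should be.

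In this paper we cover all widths from $n/(2d)$ upwards. Our main result (Theorem~\ref{th.main}) bounds the effect of noise from above and from below by powers of the inverse distance from $p/n$ to the set $\{1/d,\,1/(d-1)\}$.

The result has two main consequences. First, the descent curve has \emph{two} peaks. After the model starts to interpolate at $p=n/d$, the test error drops to a constant. It then diverges again at $p=n/(d-1)$, and drops for the last time. The cause is that only $d-1$ of the $d$ features of a ReLU neuron are discontinuous. The remaining one is continuous, and is far more expensive to use for fitting noise. Second, there are no other critical widths. Everywhere else the overfitting is \emph{tempered} in the sense of \citep{mallinar}: the excess error is of the order of the noise variance. A width of $(1+\varepsilon)n/(d-1)$ suffices both for this and for the noiseless rate of \citep{ju}.

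The closest finite-width result is that of Montanari and Zhong \citep{mz}. They characterize the test error when $pd\ge n\operatorname{polylog}n$, provided that $d$ grows as a power of $n$. Benigni and Paquette \citep{bp} find the limiting spectrum of the NTK matrix when $p\asymp d$ and $n\asymp d^2$. In such limits the ratio of our two critical widths tends to one. General risk formulas and local laws \citep{ms,ma} assume concentration properties of the features that are not available in fixed dimension. The eigenvalue bounds of \citep{kmm} allow any dimension, but for fixed $d$ they need a width superlinear in $n$.

At infinite width and fixed $d$, interpolation is known to be inconsistent \citep{rz,haas}. Tempered overfitting was predicted in \citep{mallinar} from a Gaussian ansatz, and \citep{bs} gives upper bounds on the variance that may grow with $n$. A peak at the parameter count is proved, in expectation and under a full-rank hypothesis, in \citep{holz}. Extra peaks are known in high-dimensional models whose features have several scales or a prescribed zero pattern \citep{ap,meng,huang}. Our second peak has the same kind of cause as in \citep{meng}. Here, however, the two scales are produced by a single standard ReLU layer on uniform data.

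\section{Problem Setup}\label{sec.setup}

We use the model of \citep{ju}. Let $\mu$ be the uniform distribution on the unit sphere $\sd\subset\R^d$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the norm of $L^2(\mu)$. The inputs $x_1,\dots,x_n$ and the initial neuron directions $v_1,\dots,v_p$ are independent with law $\mu$. The labels are $y_i=f(x_i)+\epsilon_i$. The noise variables are i.i.d., independent of everything else, with mean zero and variance $\sigma^2$.

For $\theta=(\theta[1],\dots,\theta[p])\in\R^{dp}$, the NTK model is
\[
f_\theta(x)=\sum_{j=1}^p\one_{\{v_j^Tx>0\}}\,\theta[j]^Tx .
\]
Define $\bH\in\R^{n\times dp}$ by $\bH\theta=(f_\theta(x_i))_{i\le n}$. The min $\ell_2$-norm least-squares solution is $\theta(y)=\bH^+y$. It is the limit of gradient descent from zero with a small step size, and it fits the labels exactly when $\bH$ has rank $n$. Write $\cL y=f_{\theta(y)}$. Averaging the test error over the noise gives
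\begin{equation}\label{eq.mse}
\E_\epsilon\|\cL y-f\|^2=\cB+\sigma^2\cV,\qquad
\cB=\big\|\cL (f(x_i))_{i\le n}-f\big\|^2,\qquad \cV=\tr(\cL^*\cL).
\end{equation}
Both $\cB$ and $\cV$ depend on the inputs and the neurons. The learnable functions of \citep{ju} are
\[
f_g(x)=\int x^Tz\,\frac{\pi-\arccos(x^Tz)}{2\pi}\,g(dz),
\]
where $g$ is a signed measure of finite total variation $\|g\|_1$.

Throughout, $d$ is fixed. ``With high probability'' (w.h.p.) means with probability tending to one as $n\to\infty$, uniformly in $p$ and $f$.

\section{Critical Widths and Generalization Performance}

Define the distance to the critical widths by
\[
\Delta=\min\left\{\Big|\frac{pd}{n}-1\Big|,\ \Big|\frac{p(d-1)}{n}-1\Big|,\ \frac12\right\}.
\]

\begin{theorem}\label{th.main}
Let $d\ge6$. There are $c_0,c,C>0$, depending only on $d$, such that for $p\ge n/(2d)$ the following statements hold w.h.p.

\textbf{(i)} $\cV\ge c\,\max\{\Delta,n^{-c_0}\}^{-(1-4/d)}$.

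\textbf{(ii)} If $\Delta\ge n^{-c_0}$, then $\bH$ has rank $\min\{n,pd\}$ and $\cV\le\Delta^{-C}$.

\textbf{(iii)} If $\Delta\ge n^{-c_0}$ and $f=f_g$, then for every fixed $\eta>0$,
\[
\cB\le\Delta^{-C}\|g\|_1^2\cdot
\begin{cases}
n^{-1+\eta},& p>n/(d-1),\\
n^{-1+\frac{3}{d-1}+\eta},& p<n/(d-1).
\end{cases}
\]
\end{theorem}

To read the theorem, fix a learnable $f$ and $\sigma>0$, and let $p/n$ converge. The test error then behaves as follows, in probability.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{c|ccccc}
$\lim p/n$ & $[\frac1{2d},\frac1d)$ & $\frac1d$ & $(\frac1d,\frac1{d-1})$ & $\frac1{d-1}$ & $(\frac1{d-1},\infty]$\\ \hline
test error & $\Theta(\sigma^2)$ & $\to\infty$ & $\Theta(\sigma^2)$ & $\to\infty$ & $\Theta(\sigma^2)$
\end{tabular}
\end{center}

\textbf{(i) More neurons can hurt an interpolating model.} Take $d=6$. At $p=0.18n$ the model fits all labels and has bounded test error. At $p=0.2n$ it has $20\%$ more parameters than samples, and its test error is at least a positive power of $n$. At $p=0.22n$ the error is bounded again.

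\textbf{(ii) Away from the peaks, the effect of noise does not grow with $n$.} It does not vanish either, however large $p$ is. This explains the flat curve in Fig.~3(b) of \citep{ju}. For comparison, the noise term in their Theorem~1 allows a squared error of order at least $n^{2d}\sigma^2$.

\textbf{(iii) Linear width is enough to learn.} For $p\ge(1+\varepsilon)n/(d-1)$, the noiseless $L^2$ error is at most $n^{-1/2+o(1)}$. This is the rate that \citep{ju} obtains pointwise as $p\to\infty$ when $g$ has a bounded density. Here $g$ may also contain point masses.

\begin{remark}
The exponents of $\Delta$ in parts (i) and (ii) do not match, and we do not compute a limit for $\cV$. The proofs of parts (ii) and (iii) for $p>n/(d-1)$ also work for $d=4$ and $d=5$.
\end{remark}

\section{Why Are There Two Critical Widths?}\label{sec.why}

Put
\[
m=d-1,\qquad \tau=n^{-1/m},\qquad \Lambda=p\tau .
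\]
Thus $\tau$ is the typical spacing of the inputs. Split $\theta[j]=a_j+b_jv_j$, with $a_j\perp v_j$ and $b_j\in\R$. Neuron $j$ contributes
\[
\one_{\{v_j^Tx>0\}}\,a_j^Tx\;+\;b_j\max\{v_j^Tx,0\}.
\]
The first term has a \emph{jump} on the hyperplane $v_j^\perp$, and the second has only a \emph{kink}. Accordingly, write $\bH\theta=\bJ a+\bK b$, where $\bJ$ has $pm$ columns and $\bK$ has $p$ columns.

Here is the heuristic. Fitting noise requires oscillation at scale $\tau$. On a ball of radius $\tau$ that meets $v_j^\perp$, a jump differs from a linear function by order $1$, and a kink by order $\tau$. The min-norm solution therefore fits noise with jumps for as long as it can. It becomes unstable when $\bJ$ is square, that is, at $p=n/(d-1)$. With fewer neurons it must use the kinks, and it is stable again until these run out at $p=n/d$.

To put the two kinds of features on the same scale, define
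\[
\tH=[\bJ,\ \bK/\tau],\qquad |\theta|_*^2=|a|^2+\tau^2|b|^2 .
\]
Close pairs of inputs or neurons produce some very small singular values. We therefore control all singular values at once.

\begin{definition}\label{def.prec}
For random nonnegative quadratic forms $A,B$ on one space, write $A\prec_\gamma B$ if the following holds. For every fixed $\eta>0$ there is $C=C(d,\eta)$ such that, w.h.p., for each integer $1\le k\le n$,
\[
A\le C(n/k)^{\gamma+\eta}B\quad\text{on some subspace of codimension less than }k .
\]
\end{definition}

For $k=1$ the inequality holds on the whole space. The relation is preserved by sums and by linear substitutions. Intersecting the subspaces for $\lceil k/2\rceil$ shows that $A\prec_\gamma B\prec_{\gamma'}B'$ implies $A\prec_{\gamma+\gamma'}B'$.

The next proposition is the core of the paper. It says that counting rows and columns predicts the conditioning of both $\bJ$ and $\tH$. Below, $\alpha$ ranges over $\R^n$.

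\begin{proposition}\label{prop.sv}
Let $d\ge4$, $p\ge n/(4d)$ and $n^{-c_0}\le\varepsilon\le1/2$. Here $c_0$ and $C$ depend only on $d$.
\begin{enumerate}
\item[(a)] If $n\le(1-\varepsilon)pm$, then $\Lambda|\alpha|^2\prec_{1/m}\varepsilon^{-C}|\bJ^T\alpha|^2$.
\item[(b)] If $n\ge(1+\varepsilon)pm$, then $\Lambda|a|^2\prec_{1/m}\varepsilon^{-C}|\bJ a|^2$.
\item[(c)] If $2p\le n\le(1-\varepsilon)pd$, then $\Lambda|\alpha|^2\prec_{1/m}\varepsilon^{-C}|\tH^T\alpha|^2$.
\item[(d)] If $n\ge(1+\varepsilon)pd$, then $\Lambda|\theta|_*^2\prec_{3/m}\varepsilon^{-C}|\bH\theta|^2$.
\item[(e)] If $n\ge2p$, then $\Lambda\tau^2|b|^2\prec_{3/m}|\bK b|^2$.
\end{enumerate}
\end{proposition}

\section{Proof Sketch of Theorem~\ref{th.main}}

We first describe the proof of Proposition~\ref{prop.sv}(a). Appendix~\ref{app.sv} treats all five parts together. As in \citep{rv}, we study the distance from one row to the span of the others. This distance is large at $x$ if some model of small norm vanishes on the data and is large at $x$.

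Since there are more columns than rows, a typical neuron carries a constant share of the kernel of $\bJ$. By symmetry this holds, on average, in every region of neuron directions. The share is monotone in the inputs and in the neurons. Setting aside a small fraction of the neurons therefore turns the average statement into one of overwhelming probability. We then add up the kernel vectors of fresh neurons whose hyperplanes cross a small ball. With oscillating weights, the sum has small norm and is far from linear on the ball. At each scale, this fails for only $O(n)$ balls. Hence the set where the distance is small can branch in only $O(n)$ places per scale, and it has small measure.

Several ingredients are borrowed. Setting neurons aside is the sprinkling method of percolation theory, and our use of it is similar in spirit to the pinning argument for sparse matrices \citep{coja}. We pass from distances to singular values by applying the Chernoff analysis of the Nystr\"om method \citep{gittens} to an inverse Gram matrix.

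Next we relate the test error to the weights. The following sampling inequality is proved in Appendix~\ref{app.sampling}, by the method of \citep{cohen}.

\begin{proposition}\label{prop.sampling}
For $p\ge n/(4d)$,
\[
n\|f_\theta\|^2\prec_0|\bH\theta|^2+\Lambda|\theta|_*^2
\qquad\text{and}\qquad
|\bH\theta|^2\prec_0 n\|f_\theta\|^2+\Lambda|\theta|_*^2 .
\]
\end{proposition}

The estimator minimizes $|\theta|$, whereas Proposition~\ref{prop.sampling} involves $|\theta|_*$. Between the peaks the difference matters, and we need parts (b) and (c) of Proposition~\ref{prop.sv} together.

\begin{proposition}\label{prop.weights}
Let $p\ge n/(2d)$ and $\Delta\ge n^{-c_0}$. Then $\Lambda|\theta(y)|_*^2\prec_\gamma\Delta^{-C}|y|^2$, where
\[
\gamma=3/m\ \text{ if } p<n/d,\qquad \gamma=4/m\ \text{ if } n/d<p<n/m,\qquad \gamma=1/m\ \text{ if } p>n/m .
\]
\end{proposition}

For $d\ge6$ we have $\gamma<1$, so the squared singular values of $\cL$ have a bounded sum. This gives the upper bounds (Appendix~\ref{app.upper}). For the lower bound, we show that $\bJ$ and $\tH$ have many small singular values when they are nearly square, and that the estimator inverts them (Appendix~\ref{app.lower}).

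\section{Conclusions}

In fixed dimension $d\ge6$, the two-layer ReLU NTK model has two critical widths, $n/d$ and $n/(d-1)$. At all other width ratios covered here it amplifies label noise by a constant factor. The last descent thus begins at a width set by the number of discontinuous features.

It remains open to find the limit of $\cV$ and its exact rate of divergence, which we expect to be $1/\Delta$. Small dimensions and non-uniform inputs are also open. Our use of rotation invariance is essential, and the critical widths may change for other distributions.

\appendix

\section{Extra Notations}

In the appendices $d\ge4$ unless stated otherwise, and $n$ is large. The number $\eta>0$ is fixed and as small as we like, so we replace constant multiples of $\eta$ by $\eta$. Constants $c,C>0$ may depend on $d$ and $\eta$. The constant $c_0$ and the powers of $\varepsilon,\Delta,\delta$ in the statements of propositions depend only on $d$. Replacing $n$ by a comparable sample size changes $\tau$, $\Lambda$ and $|\cdot|_*$ by constant factors, and we do so without comment.

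For a quadratic form $A$, let $\ind A$ be the largest dimension of a subspace on which $A$ is positive definite. Then $A\le0$ on a subspace of codimension $\ind A$. A set is \emph{$R$-separated} if its pairwise distances are at least $R$. An event is \emph{overwhelming} if it fails with probability at most $\exp(-n^c)$.

A ball of radius $r\le1$ in $\sd$ has measure $\asymp r^m$, and a band $\{u:|z^Tu|\le r\}$ has measure $\asymp r$. Apply the scalar Chernoff bound on a $\tau$-net and at dyadic radii. For $p\ge n/(4d)$ this shows that, with overwhelming probability,
\begin{equation}\label{eq.band}
\#\{j:|v_j^Tz|\le r\}\le Cpr,\qquad \#\{i:|x_i^Tz|\le r\}\le Cnr\qquad\text{for all }z\in\sd,\ r\ge\tau .
\end{equation}

\section{Some Useful Supporting Results}

\begin{lemma}\label{le.chernoff}
Let $Y_1,\dots,Y_M$ be independent operators of rank at most $d$ on a separable Hilbert space, with $0\preceq Y_i\preceq I$. Put $Y=\sum_iY_i$. Let $Z$ be either $\frac12\E Y-Y$ or $Y-2\E Y$. Then $\E\ind(Z-\zeta I)\le2dMe^{-\zeta}$ for $\zeta\ge2$.
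\end{lemma}
\begin{proof}
By monotone convergence over compressions, we may assume finite dimension. We use the consequence of Lieb's theorem in \citep{tropp}: $\E\tr\exp(A+X)\le\tr\exp(A+\log\E e^X)$ for fixed symmetric $A$ and random symmetric $X$. We have $\log\E e^{-Y_i}\preceq-\frac12\E Y_i$ and $\log\E e^{Y_i}\preceq2\E Y_i$. Hence $\E\tr e^Z\le\tr I$, and
\[
\E\tr(e^Z-I-Z)\le-\E\tr Z\le dM .
\]
The function $e^s-1-s$ is nonnegative, and is at least $e^\zeta/2$ for $s\ge\zeta$.
\end{proof}

\begin{lemma}\label{le.whp}
Let $A,B$ be nonnegative quadratic forms determined by $O(n)$ independent points. Suppose that changing one point changes $\ind(A-tB)$ by $O(1)$, for every $t$. Suppose also that for every $\eta>0$ there is $C$ with
\[
\E\ind\big(A-C(n/\kappa)^{\gamma+\eta}B\big)\le\kappa\qquad\text{for all real }\kappa\in[n^{-1/(100d)},n].
\]
Then $A\prec_\gamma B$.
\end{lemma}
\begin{proof}
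It suffices to treat dyadic $k$. For $k\ge n^{2/3}$, take $\kappa=k/2$ and use McDiarmid's inequality. For $k<n^{2/3}$, take $\kappa=kn^{-\eta}$ and use Markov's inequality; here $n/\kappa\le(n/k)^{1+3\eta}$. The total failure probability is $O(n^{-\eta}\log n)$.
\end{proof}

The next lemma gives a lower tail bound for a monotone function, at the price of slightly changing the sample sizes.

\begin{lemma}\label{le.thin}
Let $U(\cZ,\cU)\ge0$ be a bounded measurable function of two finite subsets of $\sd$. Suppose that adding a point to $\cU$ raises $U$, and adding a point to $\cZ$ lowers $U$, by an amount in $[0,1]$. Let $U_{N,M}$ be its value on $N$ and $M$ independent uniform points. If $0<s<1$, $N\le(1-s)N^+-1$ and $M^-\le(1-s)M-1$, then
\[
\E\exp(-sU_{N,M})\le2\exp\big(-\tfrac s2\,\E U_{N^+,M^-}\big).
\]
\end{lemma}
\begin{proof}
Take $N^+$ slots for $\cZ$ and $M$ slots for $\cU$. Independently, each slot is empty or holds a uniform point. Under $\E^0$, the $\cZ$-slots are always filled and the $\cU$-slots are filled with probability $1-s$. Under $\E^1$ these two rules are exchanged.

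For a random $D\in[0,1]$, convexity gives
\[
\E e^{-sD}\le e^{-s(1-s)\E D},\qquad s+(1-s)\E e^{sD}\le e^{s\E D}.
\]
Here we used $1-e^{-s}\ge s(1-s)$ and $(1-s)(e^s-1)\le s$. These inequalities say that $\E^1e^{-sU}\le e^{-s\E^0U}$ when only one slot is integrated. The partial average of $U$ satisfies the same increment bounds in the other slots. By induction, the inequality holds when all slots are integrated.

A binomial variable is at least the integer part of its mean with probability at least $1/2$. Monotonicity thus gives $\E^0U\ge\frac12\E U_{N^+,M^-}$ and $\E^1e^{-sU}\ge\frac12\E e^{-sU_{N,M}}$.
\end{proof}

The last lemma is a discrete form of the smoothing property of the spherical Radon transform.

\begin{lemma}\label{le.bessel}
Let $\psi:\R\to\R$ be bounded, compactly supported, and orthogonal to all polynomials of degree less than $m$. For every $R$-separated set $\mathcal N\subset\sd$ and every Hilbert-space-valued function $F$,
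\[
\sum_{z\in\mathcal N}\Big|\int\psi(z^Tu/R)F(u)\,d\mu(u)\Big|^2\le C_\psi R\int|F|^2d\mu .
\]
\end{lemma}
\begin{proof}
It suffices to bound by $CR$ the norm of the Gram matrix of the functions $\psi(z^Tu/R)$. Every entry is at most $CR$ in absolute value. Let $z,z'$ make an angle $\vartheta$ with $\sin\vartheta\ge CR$. The density of $(z^Tu,z'^Tu)$ at $(s,s')$ is
\[
\frac{c_d}{\sin\vartheta}\Big(1-\frac{s^2+s'^2-2ss'\cos\vartheta}{\sin^2\vartheta}\Big)^{(d-4)/2}.
\]
For $|s|,|s'|\le\frac14\sin\vartheta$, its $m$-th derivative in $s$ is $O((\sin\vartheta)^{-m-1})$. Subtracting a Taylor polynomial bounds the entry by $CR(R/\sin\vartheta)^{m+1}$. At most $C2^{jm}$ points $z'$ have $\sin\vartheta\le2^jR$. So all absolute row sums are at most $CR$.
\end{proof}

\section{Proof of Proposition~\ref{prop.sampling} and Related Inequalities}\label{app.sampling}

\begin{lemma}\label{le.sampling}
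Let $F:\sd\to\R^{d'}$, $d'\le d$, depend linearly and boundedly on a parameter in a separable Hilbert space with squared norm $B$. Suppose that, on every ball of radius $\chi\tau\le1$ with $\chi\ge1$, the function $F$ is uniformly within $C(\chi^3B)^{1/2}$ of a linear function or of a constant. Let $u_1,\dots,u_M$ be i.i.d.\ uniform, with $M\asymp n$. Then
\[
n\|F\|^2\prec_0\sum_i|F(u_i)|^2+B,\qquad \sum_i|F(u_i)|^2\prec_0 n\|F\|^2+B .
\]
\end{lemma}
\begin{proof}
The mean of a linear or constant function over such a ball is its value at the center times a factor in $[1/2,1]$. The ball has measure $\asymp\chi^m/n$. By Cauchy--Schwarz,
\[
|F(u)|^2\le B_\chi:=C\big(\chi^{-m}n\|F\|^2+\chi^3B\big)\qquad\text{for all }u.
\]
Use $B_\chi$ as the squared norm, and apply Lemma~\ref{le.chernoff} to the forms $Y_i=|F(u_i)|^2$. Take $\zeta=c\chi^m$, with $c$ so small that $\zeta B_\chi\le\frac M4\|F\|^2+C\chi^{m+3}B$. We obtain
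\[
\tfrac M4\|F\|^2\le\sum_i|F(u_i)|^2+C\chi^{m+3}B,\qquad
\sum_i|F(u_i)|^2\le3M\|F\|^2+C\chi^{m+3}B,
\]
each on a subspace of expected codimension at most $Cne^{-c\chi^m}$. Choose $\chi^m=C\log(en/\kappa)$ and apply Lemma~\ref{le.whp}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop.sampling}]
Condition on neurons that satisfy Eq.~\eqref{eq.band}. Consider the ball of radius $r=\chi\tau$ around $z$. The neurons with $|v_j^Tz|>r$ contribute a linear function there. Each of the other $O(pr)$ neurons contributes at most $|a_j|+2r|b_j|$ in absolute value. Their sum is at most $C(\chi^3\Lambda)^{1/2}|\theta|_*$. Apply Lemma~\ref{le.sampling} with $B=\Lambda|\theta|_*^2$.
\end{proof}

\begin{lemma}\label{le.aux}
Let $n/(4d)\le p\le n$. Then
\begin{align}
|\bH\theta|^2&\prec_2\Lambda|\theta|_*^2,\label{eq.top}\\
|\bK^T\alpha|^2&\prec_{2/m}\tau^2\big(|\bH^T\alpha|^2+\Lambda|\alpha|^2\big).\label{eq.kink}
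\end{align}
\end{lemma}
\begin{proof}
For $k<2d$, Eq.~\eqref{eq.top} follows from $\|\tH\|_F^2\le np/\tau^2=\Lambda n^{1+3/m}$. For larger $k$, partition the sphere into at most $k/(2d)$ cells of diameter at most $r=Ck^{-1/m}$. In each row of $\tH$, evaluate the indicators at a fixed point of the cell of $x_i$ instead of at $x_i$. The new matrix has rank at most $k/2$. A block changes only if $|v_j^Tx_i|\le r$, and then by at most $Cr/\tau$. By Eq.~\eqref{eq.band}, the difference has squared Frobenius norm at most $Cnpr^3/\tau^2$. So the $k$-th largest squared singular value of $\tH$ is at most $C\Lambda(n/k)^{1+3/m}$.

For Eq.~\eqref{eq.kink}, put
\[
F(v)=\sum_i\alpha_i\max\{v^Tx_i,0\},\qquad \nabla F(v)=\sum_i\alpha_i\one_{\{v^Tx_i>0\}}x_i .
\]
Their values at the neurons are $\bK^T\alpha$ and $\bH^T\alpha$. Condition on the inputs. As in the previous proof, Lemma~\ref{le.sampling} applies to $F$ with $B=\Lambda\tau^2|\alpha|^2$, and to $\nabla F$ with $B=\Lambda|\alpha|^2$.

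Since $F$ is $1$-homogeneous, $\|\nabla F\|^2=\sum_l(1+l(l+m-1))\|F_l\|^2$, where $F_l$ is its spherical harmonic component of degree $l$. The $k$-th smallest of these multipliers, counted with multiplicity, is at least $ck^{2/m}$. Thus $\|F\|^2\prec_{2/m}\tau^2\|\nabla F\|^2$. Therefore
\[
|\bK^T\alpha|^2\prec_0n\|F\|^2+\Lambda\tau^2|\alpha|^2
\prec_{2/m}\tau^2\big(n\|\nabla F\|^2+\Lambda|\alpha|^2\big)
\prec_0\tau^2\big(|\bH^T\alpha|^2+\Lambda|\alpha|^2\big).\qedhere
\]
\end{proof}

\section{Proof of Proposition~\ref{prop.sv} (Small Singular Values)}\label{app.sv}

\subsection{A common form for the five matrices}

For $u\in\sd$ put $P_u=uu^T$, $T_u=I-P_u$ and $W_u=T_u+P_u/\tau$. Take a set $\cZ$ of \emph{row sites} and a set $\cU$ of \emph{column sites}. Let $\bM$ be the block matrix whose $(z,u)$ block is
\[
\one_{\{z^Tu>0\}}B_zA_u:\ \operatorname{range}A_u\to\operatorname{range}B_z ,
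\]
with one of the following choices. The table also defines a projection $\Pi_u$ and a number $\omega$.
\begin{center}
\begin{tabular}{c|ccccccc}
part & $\bM$ & row sites & column sites & $B_z$ & $A_u$ & $\Pi_u$ & $\omega$\\ \hline
(a) & $\bJ$ & inputs & neurons & $P_z$ & $T_u$ & $T_u$ & 0\\
(b) & $\bJ^T$ & neurons & inputs & $T_z$ & $P_u$ & $P_u$ & 0\\
(c) & $\tH$ & inputs & neurons & $P_z$ & $W_u$ & $T_u$ & 0\\
(d) & $\tH^T$ & neurons & inputs & $W_z$ & $P_u$ & $P_u$ & 1\\
(e) & $\bK^T/\tau$ & neurons & inputs & $P_z/\tau$ & $P_u$ & $P_u$ & 1
\end{tabular}
\end{center}
Let $\bQ=\bQ(\cZ,\cU)$ be the orthogonal projection onto $\ker\bM$, and let $\Pi=\bigoplus_u\Pi_u$. We extend vectors by zero when columns are added. Adding a column site then enlarges the kernel, and adding a row site shrinks it. In both cases $\bQ$ changes by a projection of rank at most $d$.

\begin{proposition}\label{prop.general}
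Let $N,M\asymp n$ and $n^{-1/(100d)}\le\delta\le1/10$. Suppose that, with $N^+=\lceil(1+3\delta)N\rceil$ row sites and $M^-=\lfloor(1-3\delta)M\rfloor$ column sites, all independent and uniform,
\begin{equation}\label{eq.hyp}
\E\tr(\Pi\bQ)\ge\delta M^- .
\end{equation}
Then, with $N$ row sites and $M$ column sites, $n\tau|\alpha|^2\prec_{(1+2\omega)/m}\delta^{-C}|\bM^T\alpha|^2$.
\end{proposition}

We prove this in Appendices~\ref{sub.thick}--\ref{sub.nys}. Put $N_1=\lceil(1+\delta)N\rceil$, and let $\cZ$ consist of $N_1-1$ uniform sites. Split the $M$ column sites into $\cU_1,\cU_2,\cU_3$, where the last two sets have $\lfloor\delta M\rfloor$ elements each. Call $\cU_1\cup\cU_2$ the \emph{old} columns.

For $u\in\sd$, let $q(u)$ be the diagonal block at $u$ of $\bQ(\cZ,\cU_1\cup\cU_2\cup\{u\})$. For $\beta\in\R^d$, apply this projection to the vector that equals $\Pi_u\beta$ at $u$ and vanishes elsewhere. The result is a kernel vector
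\begin{equation}\label{eq.null}
\theta_u=\big(\Xi(u)\beta\text{ on the old columns},\quad q(u)\Pi_u\beta\text{ at }u\big),\qquad|\theta_u|\le|\beta| .
\end{equation}
The linear map $\Xi(u)$ has norm at most one. Neither $q$ nor $\Xi$ depends on $\cU_3$.

\subsection{The kernel reaches every region}\label{sub.thick}

\begin{lemma}\label{le.thick}
Fix a unit vector $\beta$ and a set $\cE\subset\sd$ with $\mu(\cE)\ge cn^{-3/4}$ and $|\Pi_u\beta|\ge c$ on $\cE$. With overwhelming probability,
\[
\int_\cE(\Pi_u\beta)^Tq(u)\,\Pi_u\beta\;d\mu(u)\ge c'\delta\mu(\cE).
\]
\end{lemma}
\begin{proof}
Let $k=\lceil n^{1/10}\rceil$, and let $u_1,\dots,u_k$ be auxiliary i.i.d.\ uniform points of $\cE$. Let $e_i$ be the vector $\Pi_{u_i}\beta$ placed in block $u_i$. Define
\[
U(\cZ,\cU)=\E_{u_1,\dots,u_k}\sum_{i=1}^k e_i^T\,\bQ(\cZ,\cU\cup\{u_1,\dots,u_k\})\,e_i .
\]
The $e_i$ are orthogonal and have norm at most one. Hence $U/d$ satisfies the assumptions of Lemma~\ref{le.thin}.

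To bound $\E U_{N^+,M^-}$ from below, keep in the $i$-th term only $u_i$ and $M^--1$ uniform columns. By rotation invariance, the expected diagonal block at $u_i$, compressed to the range of $\Pi_{u_i}$, is a multiple of $\Pi_{u_i}$. The multiple does not depend on $u_i$. By exchangeability and Eq.~\eqref{eq.hyp}, it is at least $\delta/d$. Thus $\E U_{N^+,M^-}\ge c\delta k$. Lemma~\ref{le.thin} with $s=\delta/2$ and Markov's inequality now give $U(\cZ,\cU_1)\ge c\delta k$, except with probability $2e^{-c\delta^2k}$.

Condition on such $\cZ,\cU_1$. Append $k-1$ uniform points of $\cE$ to $\cU_1$, and form the integrand of the lemma with these as the old columns. Its average over $\cE$ lies in $[0,1]$ and has expectation $U/k\ge c\delta$. So it exceeds $c\delta/2$ with probability at least $c\delta/2$. With overwhelming probability, $\cU_2$ has at least $k^2$ points in $\cE$. They supply $k$ independent trials, and with overwhelming probability one succeeds. Adding the rest of $\cU_2$ only increases the integrand.
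\end{proof}

\subsection{Local combinations of rows}

Fix a large constant $L\ge4$, to be chosen in terms of $d$ and $\eta$. Let $R\le\tau$. An \emph{$R$-cluster} is an $R$-separated tuple $z_0,\dots,z_d$ within distance $LR$ of its base point $z_0$. A \emph{probe} on it is a tuple $\xi=(\xi_l)_{l=0}^d$ with
\[
\xi_l\in\operatorname{range}B_{z_l},\qquad\sum_lB_{z_l}\xi_l=0 .
\]
The corresponding combination of rows has, at column site $u$, the entry
\[
D(u)=A_u\sum_l\one_{\{z_l^Tu>0\}}B_{z_l}\xi_l .
\]
If the row sites are inputs, write $\xi_l=\alpha_lz_l$ and put $|\xi|_R=\max_l|\alpha_l|$. If they are neurons, write $B_{z_l}\xi_l=t_l+(r_l/R)z_l$ with $t_l\perp z_l$, and put $|\xi|_R=\max_l\max\{|t_l|,|r_l|\}$. In all five cases
\begin{equation}\label{eq.norm}
|\xi|_R\ge\tfrac12(R/\tau)^\omega\max_l|\xi_l| .
\end{equation}

\begin{lemma}\label{le.geom}
There are finitely many spherical caps, and finitely many intervals in $[-L-1,L+1]$, depending only on $d$ and $L$, with the following property. Let $|\xi|_R=1$. Then $|D(u)|\le C\one_{\{|z_0^Tu|\le LR\}}$. Moreover, there are a cap $O$ and an interval $I$ in these families, and a unit vector $\beta$, such that $\cE=\{u\in O:z_0^Tu/R\in I\}$ has $\mu(\cE)\asymp R$, and on $\cE$
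\[
|\Pi_u\beta|\ge c,\qquad D(u)=\phi(u)\Pi_u\beta+O(R/\tau)\quad\text{with a scalar }\phi(u)\ge c .
\]
\end{lemma}
\begin{proof}
Put $s=z_0^Tu/R$ and $y_l=(z_l-z_0)/R$. Then $z_l^Tu=R(s+y_l^Tu)$ and $|y_l|\le L$. If $|s|>L$, all indicators agree, so $D(u)=0$. Define
\[
\Phi(s,u)=\sum_l\one_{\{s+y_l^Tu>0\}}\cdot
\begin{cases}\alpha_l,&\text{row sites are inputs},\\ t_l^Tu+r_l(s+y_l^Tu),&\text{row sites are neurons}.\end{cases}
\]
Let $|s|\le L+1$. In the second case, $D(u)=\Phi(s,u)u$. In the first case, $D(u)=T_u\beta'+O(R/\tau)$, where
\[
\beta'=\sum_l\one_{\{z_l^Tu>0\}}\alpha_lz_l=\Phi(s,u)z_0+O(R),\qquad u^T\beta'=O(R).
\]
This proves the bound on $|D|$.

The vectors $y_l-y_{l'}$, $l\ne l'$, have length at least one. These vectors and the nonzero $t_l$ make an angle $\pi/2+O(R)$ with $z_0$. So a random unit vector $e\perp z_0$ satisfies, with positive probability, all the inequalities $|(y_l-y_{l'})^Te|\ge c$ and $|t_l^Te|\ge c|t_l|$. Fix such an $e$.

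The function $\Phi(\cdot,e)$ is piecewise affine, with bounded slopes and $c$-separated breakpoints in $[-L,L]$. As $|\xi|_R=1$, its value or its slope jumps by at least $c$ at some breakpoint. On one of the two adjacent pieces there is therefore a point $s_*$, with $|s_*|\le L+\frac12$ and at distance at least $c'$ from all breakpoints, where $|\Phi(s_*,e)|\ge c'$. On a neighborhood of $(s_*,e)$ of fixed size, the indicators are constant and $\Phi$ keeps its sign, with $|\Phi|\ge c'/2$.

From sufficiently fine fixed families, choose $I\times O$ inside this neighborhood, with $O$ containing a ball of fixed radius around $e$. Then $\mu(\cE)\asymp R$. In the first case $\beta'$ is constant on $\cE$, and we take $\beta=\beta'/|\beta'|$. In the second case we take $\beta=\pm e$, with the sign of $\Phi$.
\end{proof}

For each cap $O$ and interval $I$ of these families, define
\[
\psi(s)=\sum_{i=0}^m(-1)^i\binom mi\one_I(s-3iL),\qquad w_z(u)=\psi(z^Tu/R)\,\one_O(u).
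\]
The function $\psi$ is an $m$-th finite difference, so Lemma~\ref{le.bessel} applies to it. It equals $\one_I$ on $[-L-1,L+1]$. Call $z$ \emph{$R$-regular} if, for all $O$ and $I$,
\begin{equation}\label{eq.regular}
\Big\|\int w_z(u)\,\Xi(u)\,d\mu(u)\Big\|_F^2\le c_1\delta^2R/n .
\end{equation}
The small constant $c_1$ is chosen below. Lemma~\ref{le.bessel} with $F=\one_O\Xi$ shows that
\begin{equation}\label{eq.irregular}
\text{every $R$-separated set has at most $Cn/\delta^2$ points that are not $R$-regular.}
\end{equation}

\begin{lemma}\label{le.probe}
Let $n^{-3/4}\le R\le c_2\delta\tau$, where $c_2$ is a small constant, and let $1\le\nu\le C\log n$ be an integer. Fix an $R$-cluster. Say that it \emph{fails} if $z_0$ is $R$-regular and some probe on it satisfies
\[
\big|\bQ\,(D(u))_{u\in\cU}\big|^2<c_3\,\delta^3\,\frac{nR}{\nu}\,|\xi|_R^2 .
\]
For a small constant $c_3$, the probability of failure is at most $(\nu/\delta)^C(e^{-c\nu}+e^{-n^c})$.
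\end{lemma}
\begin{proof}
First fix a probe with $|\xi|_R=1$. Take $\cE,\beta$ from Lemma~\ref{le.geom}, with the associated weight $w=w_{z_0}$. Let $D_{\rm old}$ be the restriction of $D$ to the old columns. With overwhelming probability, $|D_{\rm old}|^2\le CnR$ and the conclusion of Lemma~\ref{le.thick} holds. Condition on $\cZ,\cU_1,\cU_2$ with these properties and with $z_0$ regular.

Take $\nu$ disjoint groups of size $\ell\asymp\delta n/\nu$ in $\cU_3$. For one group, let $\theta=\sum_uw(u)\theta_u$, with $\theta_u$ from Eq.~\eqref{eq.null}. This vector lies in $\ker\bM$. Its inner product with $D$ is a sum $S$ of $\ell$ i.i.d.\ terms
\[
X(u)=w(u)\big[D(u)^Tq(u)\Pi_u\beta+D_{\rm old}^T\,\Xi(u)\beta\big],\qquad|X|\le C\sqrt{nR}.
\]
We have $wD=\one_\cE D$. So the first part of $X$ has mean at least $c\delta R-CR^2/\tau$. By Eq.~\eqref{eq.regular}, the mean of the second part is at most $C\sqrt{c_1}\,\delta R$ in absolute value. For small $c_1,c_2$ we get $\E S\ge c\delta\ell R$.

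Since $nR\ge n^{1/4}$, we have $\E S\ge\sup|X|$ for large $n$. Therefore
\[
\E S^4\le C\big[(\E S)^4+(\mathsf{Var}\,S)^2+\sup|X|^2\,\mathsf{Var}\,S\big]\le C(\E S^2)^2 .
\]
The Paley--Zygmund inequality gives $|S|\ge\frac12\E S$ with probability at least an absolute constant. Also, by independence and Eq.~\eqref{eq.regular},
\[
\E|\theta|^2\le\ell\int w^2d\mu+\ell^2c_1\delta^2R/n\le C\ell R .
\]
Apply Markov's inequality with a large constant. With probability at least $c$ we obtain
\[
|\bQ D|^2\ge S^2/|\theta|^2\ge c\delta^2\ell R\ge c\delta^3nR/\nu .
\]
The groups are independent, so the probability that none succeeds is at most $e^{-c\nu}$.

Finally, the probes form a space of dimension at most $d(d+1)$. With overwhelming probability, the band $|z_0^Tu|\le LR$ contains at most $CnR$ column sites. Then $|(D(u))_{u\in\cU}|^2\le CnR|\xi|_R^2$ for all probes. Take a union bound over a net of mesh $c(\delta^3/\nu)^{1/2}$ in $\{|\xi|_R=1\}$.
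\end{proof}

\subsection{The distance from a new row to the row space}

For $z\in\sd$, define
\[
\dist(z)=\min\Big\{\big|\bQ\,(\one_{\{z^Tu>0\}}A_uB_z\xi)_{u\in\cU}\big|:\ \xi\in\operatorname{range}B_z,\ |\xi|=1\Big\}.
\]

\begin{lemma}\label{le.small}
Let $n^{-3/4}/\tau\le t\le c_2\delta$, and put
$\lambda=c\,\delta^3\,n\tau\,t^{1+2\omega}/\log(1/(\delta t))$ for a small constant $c$. Then, for every $z$,
\[
\Prob\{\dist(z)^2<\lambda\}\le C\delta^{-m}t^{m-\eta}.
\]
\end{lemma}
\begin{proof}
Put $\rho=t\tau$ and fix a maximal $\rho$-separated set $\mathcal N$. It has $\asymp nt^{-m}$ points. Let $\mathcal A$ be the set of $z\in\mathcal N$ with $\dist(z)^2<\lambda$. By rotation invariance, the probability in question equals $\E|\mathcal A|/|\mathcal N|$.

Let $\rho\le R\le c_2\delta\tau$. There are at most $Cnt^{-m(d+1)}$ $R$-clusters in $\mathcal N$. Let $F_R$ be the number that fail, with $\nu=\lceil C\log(1/(\delta t))\rceil$. For large $C$, Lemma~\ref{le.probe} gives $\E F_R\le n$.

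Consider an $R$-cluster contained in $\mathcal A$. At each $z_l$, take a unit vector that attains $\dist(z_l)$. Their images under $B_{z_l}$ are $d+1$ vectors in $\R^d$, and so are linearly dependent. This gives a probe with $\max_l|\xi_l|=1$ and $|\bQ D|^2<(d+1)^2\lambda$. By Eq.~\eqref{eq.norm} and the choice of $\lambda$, either the cluster fails or its base point is not $R$-regular.

Let $n_R$ be the largest size of an $R$-separated subset of $\mathcal A$. We can cover $\mathcal A$ by $n_{LR/2}$ balls of radius $LR/2$. Distribute a largest $R$-separated subset among these balls. If a ball receives more than $d$ points, each of them is the base point of an $R$-cluster in $\mathcal A$. By Eq.~\eqref{eq.irregular},
\[
n_R\le d\,n_{LR/2}+Cn/\delta^2+F_R .
\]
Iterate from $R=\rho$ until the scale exceeds $c_2\delta\tau$. At that point $n_R\le Cn\delta^{-m}$ by volume. There are at most $1+\log(1/t)/\log(L/2)$ steps. Choose $L$ with $\log d\le\eta\log(L/2)$. Then $\E|\mathcal A|=\E n_\rho\le Cn\delta^{-m}t^{-\eta}$.
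\end{proof}

\subsection{Proof of Proposition~\ref{prop.general}}\label{sub.nys}

Let $\kappa\in[n^{-1/(100d)},n]$, and take $t=(c\delta^m\kappa/n)^{1/(m-\eta)}$ with $c$ small. Since $m\ge3$, this $t$ is in the range of Lemma~\ref{le.small} when $\eta\le1/10$. Consider $N_1$ row sites. Call a site \emph{bad} if its $\dist^2$, computed from the other sites, is less than $\lambda$. The expected number of bad sites is at most $\kappa/(2d)$.

The rows of the good sites are linearly independent. Let $\Theta$ be the inverse of their Gram matrix. By the Schur complement formula, its diagonal blocks are at most $I/\lambda$. Let $Z_i$ be the block of columns of $\Theta^{1/2}$ that belongs to site $i$, and put $Z_i=0$ for bad sites. Then $\sum_iZ_iZ_i^T=\Theta$ and $\lambda Z_iZ_i^T\preceq I$.

Draw $\ell=N_1-N$ sites uniformly with replacement and delete them. Delete further random sites until $N$ remain. The remaining matrix has the law of $\bM$ with $N$ row sites. Let $\Gamma$ project onto the orthogonal complement of the columns of all deleted $Z_i$. The inverse Gram matrix of the remaining good rows is a Schur complement of $\Theta$, namely the Gram matrix of the corresponding $\Gamma Z_i$. So its eigenvalues are the nonzero eigenvalues of $\Gamma\Theta\Gamma$.

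Apply Lemma~\ref{le.chernoff} to the drawn matrices $\lambda Z_iZ_i^T$. Their sum $Y$ satisfies $\E Y=(\ell\lambda/N_1)\Theta$ and $\Gamma Y\Gamma=0$. Take $\zeta=\log(Cn/\kappa)$. Then $\Gamma\Theta\Gamma$ has, in expectation, at most $\kappa/2$ eigenvalues above $2N_1\zeta/(\ell\lambda)$. By interlacing, each bad site adds at most $d$ small eigenvalues to the Gram matrix. Hence $\bM\bM^T$ has, in expectation, at most $\kappa$ eigenvalues below
\[
c\delta\lambda/\zeta\ \ge\ c\,\delta^{11}\,n\tau\,(\kappa/n)^{(1+2\omega)/m+\eta}.
\]
Changing one site changes this count by $O(1)$. Lemma~\ref{le.whp} finishes the proof.\qed

\subsection{Proof of Proposition~\ref{prop.sv}}

Assume first that $p\le n$. In parts (a), (b), (d) and (e), $\Pi$ is the identity on the domain of $\bM$. So $\tr(\Pi\bQ)$ is at least the number of columns minus the number of rows. Thus Eq.~\eqref{eq.hyp} holds with $\delta=c\varepsilon$, or with $\delta=c$ in part (e), and Proposition~\ref{prop.general} applies.

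In part (c) we must show that the kernel has weight on the jump coordinates. Let $\delta\le\varepsilon/20$, and consider $N^+$ inputs and $M^-$ neurons. The kernel of $\tH$ has dimension at least $c\varepsilon n$. Its elements are the vectors $(a,\tau b)$ with $\bJ a=-\bK b$. Apply part (e) and Eq.~\eqref{eq.top}, with $\eta=1$ and with $k$ a small multiple of $\varepsilon n$. W.h.p., on a subspace of the kernel of dimension at least $c\varepsilon n/2$,
\[
\Lambda\tau^2|b|^2\le\varepsilon^{-C}|\bK b|^2=\varepsilon^{-C}|\bJ a|^2\le\varepsilon^{-2C}\Lambda|a|^2 .
\]
Summing over an orthonormal basis of this subspace gives $\tr(\Pi\bQ)\ge\varepsilon^{C'}n$. So Eq.~\eqref{eq.hyp} holds with $\delta=\varepsilon^{C''}$. This $\delta$ is admissible if $c_0$ is small.

Only part (a) allows $p>n$. In that case, split the neurons into groups of sizes between $n/2$ and $n$. Each group satisfies (a) w.h.p., with $\varepsilon=1/3$. By Markov's inequality, w.h.p.\ at least half of the groups do. Let $\bJ_1,\dots,\bJ_s$ be their matrices, where $s\asymp p/n$. Operator convexity gives
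\[
(\bJ\bJ^T)^{-1}\preceq s^{-2}\sum_{i=1}^s(\bJ_i\bJ_i^T)^{-1}.
\]
The sum of the $k$ largest eigenvalues is subadditive. For each summand it is at most $Ck(n/k)^{1/m+\eta}/(n\tau)$. Hence the $k$-th largest eigenvalue of $(\bJ\bJ^T)^{-1}$ is at most $C(n/k)^{1/m+\eta}/\Lambda$.\qed

\section{Proof of Proposition~\ref{prop.weights} and of the Upper Bounds}\label{app.upper}

\subsection{Proof of Proposition~\ref{prop.weights}}

Apply Proposition~\ref{prop.sv} with $\varepsilon=\Delta/2$, decreasing $c_0$ if necessary. The case $k=1$ of parts (a), (c) and (d) shows that $\bH$ has full rank. Write $\theta=\theta(y)$, with components $a,b$.

If $p<n/d$, use part (d) and $|\bH\theta|\le|y|$. If $p>n/m$, use part (a) and $|\theta|_*^2\le|\theta|^2\le y^T(\bJ\bJ^T)^{-1}y$.

Now let $n/d<p<n/m$. Let $\theta'$ be the interpolant of least $|\cdot|_*$-norm. Then $\tau|\theta|\le\tau|\theta'|\le|\theta'|_*$, and $|\theta'|_*^2=y^T(\tH\tH^T)^{-1}y$. By part (c),
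\begin{equation}\label{eq.crude}
\Lambda\tau^2|\theta|^2\prec_{1/m}\Delta^{-C}|y|^2 .
\end{equation}
This controls $\tau^2|b|^2$. It also proves the claim for $k\le n^{1/3}$, because then $\tau^{-2}\le(n/k)^{3/m}$.

It remains to bound $|a|$ for $k>n^{1/3}$. In the following lines, $\lesssim$ hides a factor $C\Delta^{-C}(n/k)^\eta$. We use each relation $\prec$ with a small multiple of $k$, so that the total codimension is less than $k$. Put $\alpha=\bJ(\bJ^T\bJ)^{-1}a$, which depends linearly on $y$. Then $\bJ^T\alpha=a$, and part (b) gives
\[
\Lambda|\alpha|^2\lesssim(n/k)^{1/m}|a|^2 .
\]
In Eq.~\eqref{eq.kink} we have $|\bH^T\alpha|^2=|a|^2+|\bK^T\alpha|^2$. The coefficient $C\tau^2(n/k)^{2/m+\eta}$ is $o(1)$, so the last term can be moved to the left. This gives
\[
|\bK^T\alpha|^2\lesssim\tau^2(n/k)^{3/m}|a|^2 .
\]
Finally, $|a|^2=\alpha^T\bJ a=\alpha^Ty-(\bK^T\alpha)^Tb$. By Cauchy--Schwarz and Eq.~\eqref{eq.crude},
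\[
\Lambda|a|^2\lesssim(n/k)^{1/m}|y|^2+(n/k)^{3/m}\Lambda\tau^2|b|^2\lesssim(n/k)^{4/m}|y|^2 .
\]
This completes the proof.\qed

\subsection{Proof of Theorem~\ref{th.main}(ii)}

The rank statement was proved above. Propositions~\ref{prop.sampling} and~\ref{prop.weights} give
\begin{equation}\label{eq.L}
n\|\cL y\|^2\prec_\gamma\Delta^{-C}|y|^2 .
\end{equation}
For $d\ge6$ we have $\gamma\le4/5$. Taking $\eta=1/10$, we obtain
\[
\cV\le C\Delta^{-C}\,\frac1n\sum_{k=1}^n(n/k)^{9/10}\le C\Delta^{-C}.
\]
Since $\Delta\le1/2$, the constant can be absorbed into the exponent.\qed

\subsection{Proof of Theorem~\ref{th.main}(iii)}

Assume $\|g\|_1=1$. We first show that, w.h.p., there is a decomposition, determined by the neurons,
\begin{equation}\label{eq.approx}
f=f_{\theta_*}+r,\qquad|\theta_*|^2\le Cn^\eta/p,\qquad\|r\|^2\le C\tau n^{\eta-1}.
\end{equation}
For $\varphi\in L^2(\mu)$, put $G_\varphi(v)=\int\varphi(x)\one_{\{v^Tx>0\}}x\,d\mu(x)$. The factor $(\pi-\arccos x^Tz)/(2\pi)$ is the probability that $v^Tx>0$ and $v^Tz>0$. By Fubini's theorem,
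\[
\langle f,\varphi\rangle=\int G_\varphi(v)^T\Big(\int\one_{\{v^Tz>0\}}z\,g(dz)\Big)d\mu(v),\qquad\text{so}\qquad|\langle f,\varphi\rangle|\le\|G_\varphi\| .
\]
On a ball of radius $\chi\tau$, the function $G_\varphi$ is within $C(\chi\tau)^{1/2}\|\varphi\|$ of a constant. Let $p\le n$. Lemma~\ref{le.sampling} with $B=\tau\|\varphi\|^2$ and $k=1$ gives
\[
\langle f,\varphi\rangle^2\le Cn^{\eta-1}\Big(\sum_j|G_\varphi(v_j)|^2+\tau\|\varphi\|^2\Big)\qquad\text{for all }\varphi .
\]
The map $\varphi\mapsto(G_\varphi(v_j))_j$ is the adjoint of $\theta\mapsto f_\theta$. So the Riesz representation theorem yields Eq.~\eqref{eq.approx}. For $p>n$, split the neurons into groups as before, and average the decompositions of the $\asymp p/n$ successful groups.

Let $\theta_0$ be the projection of $\theta_*$ onto $\ker\bH$. The noiseless error equals
\[
\cL(r(x_i))_{i\le n}-r-f_{\theta_0}.
\]
Proposition~\ref{prop.sampling} gives $\|f_{\theta_0}\|^2\le Cn^{\eta-1}\Lambda|\theta_*|^2\le C\tau n^{2\eta-1}$. By Markov's inequality, $\sum_ir(x_i)^2\le n^{1+\eta}\|r\|^2$ w.h.p. Eq.~\eqref{eq.L} with $k=1$ now gives $\cB\le C\Delta^{-C}n^{\gamma-1-1/m+3\eta}$. Substitute the values of $\gamma$.\qed

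\section{Proof of Theorem~\ref{th.main}(i) (the Lower Bound)}\label{app.lower}

\subsection{A constant lower bound at every width}

Let $k=\lfloor sn\rfloor$ for a small constant $s$. Apply Proposition~\ref{prop.sv}(a) to the first $4k$ inputs. It shows that $\bH$ has at least $2k$ squared singular values above $cpk^{-1/m}$, where $c$ does not depend on $s$. For $y$ in the span of the corresponding left singular vectors,
\[
\bH\theta(y)=y,\qquad\Lambda|\theta(y)|_*^2\le Cs^{1/m}|y|^2 .
\]
Use the second part of Proposition~\ref{prop.sampling} with $\eta=1/(2m)$. On a subspace of dimension at least $k$,
\[
|y|^2\le Cs^{-1/(2m)}\big(n\|\cL y\|^2+s^{1/m}|y|^2\big).
\]
For small $s$ this gives $n\|\cL y\|^2\ge c|y|^2$ there. Hence $\cV\ge c$ w.h.p.

\subsection{Divergence at the critical widths}

Put $\varepsilon=\max\{\Delta,n^{-c_0}\}$. By the previous bound, we may assume that $\varepsilon$ is below a small constant. Let $\bM=\tH$ if $|pd-n|\le\varepsilon n$, and $\bM=\bJ$ if $|pm-n|\le\varepsilon n$. Put
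\[
t=C_1\varepsilon^{2-\eta},\qquad\lambda=t\Lambda,\qquad\bG=(\bM\bM^T+\lambda I)^{-1},
\]
where $C_1$ is a large constant. We may assume $t\le\varepsilon$.

\medskip\noindent\textbf{Step 1: w.h.p., $\lambda\tr\bG\ge9\varepsilon n$.}

Let $w=\lambda\E\tr\bG/n$. By interlacing and McDiarmid's inequality, $\lambda\tr\bG/n$ is w.h.p.\ within $n^{-1/3}\le\varepsilon$ of $w$. Suppose that $w\le10\varepsilon$.

Let $h^T$ be the first row of $\bM$, and let $\Sigma=\E_{x_1}hh^T$. Put $S=\bM^T\bM-hh^T$ and $Q=\lambda(S+\lambda I)^{-1}$. The Schur complement formula gives $1/\bG_{11}=\lambda+h^TQh$. Since $\bM$ has at most $(1+\varepsilon)n$ columns, $\tr Q\le13\varepsilon n$ w.h.p.

Put $T=(S+\Lambda I)^{-1/2}\,n\Sigma\,(S+\Lambda I)^{-1/2}$. By Proposition~\ref{prop.sampling} for $n-1$ inputs, its $k$-th largest eigenvalue is w.h.p.\ at most $C(n/k)^\eta$. Moreover $(S+\Lambda I)Q\preceq\lambda I+\Lambda Q$ and $0\preceq Q\preceq I$. Hence
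\[
n\tr(\Sigma Q)\le\lambda\tr T+\Lambda\tr(TQ)\le Cn\Lambda\big(t+\varepsilon^{1-\eta}\big).
\]
By Markov's inequality in $x_1$, we have $1/\bG_{11}\le C\Lambda\varepsilon^{1-\eta}$ with probability at least $1/2$. Thus $w=\lambda\E\bG_{11}\ge cC_1\varepsilon$, where $c$ does not depend on $C_1$. This is a contradiction when $C_1$ is large. So $w>10\varepsilon$, and the claim follows.

\medskip\noindent\textbf{Step 2: w.h.p., $|\theta(y)|_*^2\ge\frac12y^T\bG y$ on a subspace of codimension at most $6\varepsilon n$.}

Apply Proposition~\ref{prop.sv}(a) or (c) to the first $\lfloor(1-3\varepsilon)n\rfloor$ inputs, with $k=\lfloor\varepsilon n\rfloor$. It shows that the left singular vectors of $\bM$ with squared singular value at least $\varepsilon^C\Lambda$ span a space $\mathcal Y$ of codimension at most $5\varepsilon n$. Every $y\in\mathcal Y$ is interpolated. We use the identity
\[
y^T\bG y=\min_\vartheta\big\{|\vartheta|^2+|y-\bM\vartheta|^2/\lambda\big\}.
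\]
If $\bM=\tH$, take $\vartheta=(a,\tau b)$, and the claim follows.

If $\bM=\bJ$, take $\vartheta=a$. This gives $y^T\bG y\le|a|^2+|\bK b|^2/\lambda$. Since $\theta(y)$ has least Euclidean norm, on $\mathcal Y$ we have
\[
|b|^2\le|\theta(y)|^2\le|\bJ^+y|^2\le\varepsilon^{-C}y^T\bG y .
\]
By Eq.~\eqref{eq.top}, after removing at most $\varepsilon n$ further dimensions, $|\bK b|^2\le\varepsilon^{-C}\Lambda\tau^2|b|^2$. Hence $|\bK b|^2/\lambda\le\varepsilon^{-C}\tau^2y^T\bG y$. The factor $\varepsilon^{-C}\tau^2$ is at most $1/2$ if $c_0$ is small.

\medskip\noindent\textbf{Step 3: w.h.p., $\|f_\theta\|^2\ge c\,\varepsilon^{3/m+\eta}\tau|\theta|_*^2$ on a subspace of codimension at most $2\varepsilon n$.}

Let $\tH'$ be the rescaled feature matrix of $2dp$ auxiliary inputs, and let $k=\lfloor\varepsilon n\rfloor$. Apply Proposition~\ref{prop.sv}(d) with margin $1/2$. W.h.p., the sum of the $2k$ smallest eigenvalues of $\tH'^T\tH'$ is at least $ck\varepsilon^{3/m+\eta}\Lambda$. So w.h.p.\ over the neurons, this event has conditional probability at least $1/2$.

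The sum is a concave function of the matrix. The conditional mean of the matrix represents the form $2dp\|f_\theta\|^2$ in the coordinates $(a,\tau b)$. By Jensen's inequality, its $2k$-th smallest eigenvalue is at least $c\varepsilon^{3/m+\eta}\Lambda$. Divide by $2dp$.

\medskip\noindent\textbf{Step 4: conclusion.}

By Steps 2 and 3, $\|\cL y\|^2\ge c\,\varepsilon^{3/m+\eta}\tau\,y^T\bG y$ on a subspace of codimension at most $8\varepsilon n$. Take the trace over this subspace, and use $\bG\preceq I/\lambda$ and Step 1:
\[
\cV\ \ge\ c\,\varepsilon^{3/m+\eta}\,\tau\Big(\tr\bG-\frac{8\varepsilon n}{\lambda}\Big)
\ \ge\ c\,\varepsilon^{3/m+\eta}\,\frac{\varepsilon n\tau}{t\Lambda}
\ \ge\ c\,\varepsilon^{-1+3/m+2\eta}.
\]
For $d\ge6$ we have $3/m<4/d$. Choosing $\eta$ small gives $\cV\ge c\,\varepsilon^{-(1-4/d)}$, which completes the proof of Theorem~\ref{th.main}.\qed

\end{document}
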